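# A Worst-Case ln ln N Consensus Threshold for the Randomly Initialized Distributed Oja Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed Oja rule of Li, Scaglione and Manton, each of $N$ sensors learns one entry of a principal eigenvector, using $K$ consensus rounds per sample. The existing guarantee is local and asks for a consensus error $\epsilon\ll1/N$, which takes $K$ of order $\ln N$ relaxation times. This paper determines how large $K$ must be, in the worst case over networks, when the rule starts from a Gaussian vector of unit mean-square norm. Assume a fixed relative eigengap and a bounded ratio $\mu=N\max_iR_{ii}/\lambda_1(R)$, where $R$ is the covariance. The critical error is then $\ln\ln N/(\mu\ln N)$, with sharp constant one. If $\epsilon$ is smaller by a fixed factor, the mean dynamics acquire the eigenvector in time $O(\ln N)$ with high probability on every network. So does the recursion itself, for i.i.d. sub-Gaussian samples and a suitable inverse-polylogarithmic step size. If $\epsilon$ is larger by a fixed factor and the sensors have equal power, the mean dynamics miss this time scale on lazy expanders of polylogarithmic degree. For real data and a real start on the lazy complete graph, they remain forever near the sign pattern of the start. Finally, a leak term makes the mean dynamics approach the eigenvector direction from almost every start, up to an error proportional to $\epsilon$, under a condition on $\epsilon$ that involves only $\mu$ and the leak.

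**Index Terms**—Average consensus, distributed algorithm, global convergence, Oja's rule, phase transition, random initialization, stochastic approximation.

## I. INTRODUCTION

The principal eigenvector $u_1$ of a covariance matrix $R=\mathbb E[r_nr_n^H]$ describes the dominant source seen by a sensor array. Oja's rule [2] learns it from the samples $r_n\in\mathbb C^N$, and the only nonlocal quantity in that rule is one inner product per sample. Li, Scaglione and Manton [1] replaced this inner product by $K$ rounds of average consensus with a weight matrix $W$. Communication per sample is proportional to $K$, so the growth of $K$ with $N$ decides how the method scales.

### A. Problem Statement

The analysis in [1, Lemmas 4.1 and 4.2] concerns an equilibrium near $u_1$ when $N\lambda_2^K(W)$ is small. It does not address whether the network reaches that equilibrium. We ask: *how many rounds are needed to find $u_1$ from a start that carries no information about it?*

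Such a start has overlap about $N^{-1/2}$ with $u_1$. One might expect that the consensus error must be smaller than this overlap, which again takes order $\ln N$ rounds. One might instead expect a bounded $K$ to suffice, since only a fixed final accuracy is wanted. Both guesses are wrong. Let $\lambda_*$ be the second largest eigenvalue modulus of $W$. For bounded $\mu$ and a fixed eigengap, the worst-case answer is

$$K^\star=\frac{\ln\ln N-\ln\ln\ln N+\ln\mu}{\ln(1/\lambda_*)}.\tag{1}$$

Theorem 4.1 proves sufficiency on every network. Theorems 5.1 and 5.2 give networks on which the mean dynamics require it, including the term $\ln\mu$. Particular networks may need fewer rounds. Theorem 6.1 removes the doubly logarithmic term, for the mean dynamics, by a local change to the rule.

### B. Previous Works

The centralized rule is analyzed asymptotically in [3] and in finite time in [4]. Decentralized power and orthogonal iterations in which each node holds some entries of the eigenvector appear in [5]–[7]; see [8] for a survey. Suleiman, Pesavento and Zoubir [9] show that the decentralized power method is inconsistent for finite $K$ and compute its error statistics. To our knowledge, no earlier result covers the rule of [1] from a random start.

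General theorems on inexact power iterations [10], [11] require the error along $u_1$ to be smaller than the current overlap. Aguié, Even and Massoulié [11] show that this cannot be relaxed for adversarial errors. For data partitioned by samples, the round count in [12, Theorem 1] likewise contains the logarithm of the tangent of the initial angle. Our error is allowed to exceed the initial overlap by a factor $N^{1/2-o(1)}$.

Several tools are borrowed. Quadratic cones are standard in hyperbolic dynamics [13]. Comparing two trajectories to show that the unsuccessful starts form a thin set follows Jin *et al.* [14]. Leakage is a classical device in adaptive filtering [15]. The new ingredients are a cone adapted to the consensus error and the identification of the mechanism that sets the threshold.

### Notation and Outline

Write $\ell=\ln N$ and $J=\mathbf 1\mathbf 1^T/N$. Products, moduli and square roots of vectors are entrywise, and $^*$ denotes conjugation. The Euclidean norm is $\|\cdot\|_2$, and $\operatorname{dist}(\hat u,u)=\min_{|\alpha|=1}\|\hat u-\alpha u\|_2$. We mostly use the normalized quantities

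$$\langle v,v'\rangle=\tfrac1Nv^Hv',\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\tfrac1N\textstyle\sum_i|v_i|.$$

For matrices, $\|\cdot\|$ is the spectral norm. Derivatives of vector fields are real derivatives, and time derivatives of norms are one-sided where necessary. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The constant $C$ may change between occurrences and never depends on $N$.

Section II gives the model and Section III the basic estimates. Sections IV and V treat the two sides of the threshold. Section VI studies the leaky rule, and Section VII gives an example. The longer proofs are in the appendices.

## II. PROBLEM SETUP IN A STATIC NETWORK

Rescaling the step size, we take $\lambda_1(R)=1$. Then $\mu=N\max_iR_{ii}$ lies in $[1,N]$.

*Assumption 1:* $W$ is symmetric, entrywise nonnegative and doubly stochastic.

*Assumption 2:* $\lambda_2(R)\le1-g$ for a fixed $g\in(0,1]$.

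*Assumption 3:* $\mu\le\bar\mu$ for a fixed $\bar\mu$.

Assumption 3 says that the dominant source is spread over the array and that no sensor receives much more than the source's average power. Both $R$ and $W$ may vary with $N$. Define

$$X=W^K-J,\qquad \epsilon=\|X\|=\lambda_*^K,\qquad \kappa=\frac{\mu\epsilon\ell}{\ln\ell}.$$

Thus $\kappa=1$ corresponds to $K=K^\star$.

Algorithm 1 of [1] is the case $\eta=0$ of the recursion

$$y_n=NW^K(r_n^*\hat u_{n-1}),\qquad \hat u_n=\hat u_{n-1}+\gamma\big(r_ny_n-|y_n|^2\hat u_{n-1}-\eta\hat u_{n-1}\big).\tag{2}$$

A deterministic start can be orthogonal to $u_1$. We therefore use a *Gaussian start*: the entries of $\hat u_0$ are i.i.d. real or circular complex Gaussians of mean zero and variance $1/N$, independent of the data. This needs no communication, and $\|\hat u_0\|_2\to1$ in probability.

Put $x=\sqrt N\hat u$, $\xi=\sqrt Nr$ and $\phi=\sqrt Nu_1$. On the time scale $t=n\gamma$, the mean ordinary differential equation (ODE) of (2) is

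$$\dot x=f(x):=\mathbb E[\xi\,y(x)]-x\,\mathbb E|y(x)|^2-\eta x,\qquad y(x)=W^K(\xi^*x).\tag{3}$$

For $\eta=0$ this is equation (9) of [1].

## III. CONSENSUS ERROR IN THE MEAN DYNAMICS

Split $y(x)=s(x)\mathbf 1+e(x)$, where $s(x)=\langle\xi,x\rangle$ is the exact inner product and $e(x)=X(\xi^*x)$. Define

$$q=\mathbb E|s|^2=\langle x,Rx\rangle,\quad \Gamma=\mathbb E|y|^2,\quad d=(\mathbb E|e|^2)^{1/2},\quad Bx=\mathbb E[\xi\,e(x)].$$

Here $q$ is a scalar, while $\Gamma$ and $d$ are vectors. Then

$$f(x)=Rx+Bx-\Gamma x-\eta x=(R-q-\eta)x+\zeta(x),\qquad \zeta=Bx-(\Gamma-q)x.\tag{4}$$

*Property 1:* Let Assumption 1 hold.

1. $\|R^{1/2}v\|\le\sqrt\mu\|v\|_1$ and $\|R^{1/2}v\|_\infty\le\sqrt\mu\|v\|$. In particular, $\|\phi\|_\infty\le\sqrt\mu$.
2. $\|d(x)\|\le\sqrt\mu\,\epsilon\|x\|$ and $\|B\|\le\mu\epsilon$.
3. $|\sqrt{\Gamma_i}-\sqrt q|\le d_i$.
4. $2\Re\{x_i^*f_i(x)\}\le\mu/2-2\eta|x_i|^2$. Hence solutions of (3) exist for all $t\ge0$.

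*Proof:* We have $\|R^{1/2}v\|^2=\mathbb E|\langle\xi,v\rangle|^2$ and $\mathbb E|\xi_i|^2\le\mu$. Minkowski's inequality and duality give 1). Item 2) follows from $\mathbb E\|\xi^*x\|^2\le\mu\|x\|^2$ and $\langle v,Bx\rangle=\mathbb E\langle\xi^*v,X(\xi^*x)\rangle$. Its second half is Schur's bound for Hadamard products. Item 3) is the triangle inequality in mean square. For 4), put $a=|x_i|\sqrt{\Gamma_i}$ and use $\sqrt\mu\,a-a^2\le\mu/4$. ∎

To treat (2) and (3) together, call a piecewise smooth path a *$\chi$-solution* if its residual $\psi=\dot x-f(x)$ satisfies $\|\psi\|_\infty\le\chi$. Let the subscript $\perp$ denote projection orthogonal to $\phi$, and set

$$m=\langle\phi,x\rangle=u_1^H\hat u,\qquad b=\|R^{1/2}x_\perp\|,\qquad\text{so that } q=|m|^2+b^2.$$

The next two lemmas use parameters $L\ge1$, $M$ and $\theta>0$ satisfying

$$\theta\le\frac g{16},\quad 0\le\eta\le\frac g2,\quad \nu:=\max\{\mu\sqrt{\epsilon L},\,\mu\epsilon M\}\le\frac\theta{11},\quad 2\chi\le\theta\sqrt\epsilon.\tag{5}$$

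In them $\epsilon$ may be any upper bound on $\|X\|$. Condition (5) implies $\Delta:=5\mu\epsilon L+\chi<\theta^2$. Define the compact convex sets

$$\begin{aligned}\mathcal B&=\{x:\|x\|^2\le L,\ \|x\|_\infty\le M\},\\ \mathcal A&=\{x\in\mathcal B:q\le2,\ b^2\le1-g+\theta\},\\ \mathcal C&=\{x\in\mathcal A:|m|^2\le\theta\}.\end{aligned}$$

On $\mathcal C$ we have $q\le1-g+2\theta$. The first lemma shows that a small constant overlap is enough for capture.

*Lemma 3.1 (Capture):* Let Assumptions 1 and 2 and condition (5) hold. Consider a $\chi$-solution on a time interval during which it stays in $\mathcal B$.

1. It cannot leave $\mathcal A$. If the interval is unbounded, it eventually enters $\mathcal A$.
2. If $x(t_0)\in\mathcal A$ and $|m(t_0)|^2\ge\theta$, then for $t\ge t_0$ and an absolute constant $C$,
$$b+\big||m|-\sqrt{1-\eta}\big|\le C\theta^{-5/2}\big(\mathrm e^{-\theta(t-t_0)}+\Delta\big).\tag{6}$$
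3. While it is in $\mathcal A$,
$$\frac12\frac{d\|x_\perp\|^2}{dt}\le b^2+\Delta^2+\Delta\|x_\perp\|-\eta\|x_\perp\|^2-\frac12\big[(\sqrt q-3\nu)\|x_\perp\|-5\nu\big]_+^2.\tag{7}$$

*Proof:* See Appendix A-A. ∎

Before capture, the error $\zeta$ can dominate $m$, so the overlap of a single trajectory need not grow. We follow the difference of two trajectories instead. Define

$$Q(h)=|\langle\phi,h\rangle|^2-\|R^{1/2}h_\perp\|^2-\epsilon\|h\|^2,$$

and let $Q(h,h')$ be the associated symmetric real bilinear form. The weight $\epsilon$ on the last term allows $\|x\|^2$ to be of order $1/\epsilon$, which the sharp constant requires.

*Lemma 3.2 (Expanding Cone):* Under the hypotheses of Lemma 3.1, for $x\in\mathcal C$, every $h$ and every $h'$ with $\|h'\|\le\chi\|h\|$,

$$Q\big(h,Df(x)h+h'\big)\ge\big(1-q(x)-\eta-4\theta\big)Q(h).\tag{8}$$

Moreover, there is a real vector $v$ with $\|v\|=1$ and $Q(v)\ge g/4$.

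*Proof:* See Appendix A-B. ∎

## IV. CONVERGENCE WITH MORE THAN $K^\star$ ROUNDS

The following assumption is needed only for the recursion.

*Assumption 4:* The samples are i.i.d., and $\mathbb E\exp(|\xi_i|^2/C_0)\le2$ for all $i$ and a fixed $C_0$. The step size is $\gamma=\ell^{-p}$ for a fixed $p\ge25$.

*Theorem 4.1 (Acquisition on Every Network):* Let Assumptions 1–3 hold, with $\eta=0$ and a Gaussian start. Fix $\kappa_0,\delta\in(0,1)$ and suppose $\kappa\le\kappa_0$. Then w.h.p. the solution of (3) satisfies

$$\operatorname{dist}(\hat u(t),u_1)\le\delta\qquad\text{for all}\quad\frac{1+\delta}{2g}\ln N\le t\le(\ln N)^{2-\delta}.$$

Under Assumption 4, the same holds w.h.p. for all iterates $\hat u_n$ of (2) with $n\gamma$ in this interval.

*Proof:* See Appendix B. ∎

With exact consensus, $|m|$ grows at exponential rate at most one, so acquisition takes time at least $(\frac12-o(1))\ln N$ w.h.p. Theorem 4.1 is asymptotically within a factor $1/g$ of this bound. It uses polylogarithmically many samples and permits $N\epsilon$ to be almost as large as $N$.

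## V. FAILURE WITH FEWER THAN $K^\star$ ROUNDS

*Assumption 5:* All sensors have the same power, $R_{ii}=\mu/N$. The weights are lazy: $W=\lambda I+(1-\lambda)A$, where $\lambda\in(0,1)$ is fixed and $A$ satisfies Assumption 1.

In this section and Appendix C, $\eta=0$, and we set $\epsilon=\lambda^K$, also in the definition of $\kappa$. Under either theorem below, $\|X\|=(1+o(1))\epsilon$.

### A. The Mechanism

Take $A=J$ and real $R$ and $x$. Then $y_i=(1-\epsilon)s+\epsilon\xi_i^*x_i$, so each node hears a faint echo of its own input. In the variable $z=\sqrt\epsilon\,x$, equation (3) is exactly

$$\dot z_i=(1-\epsilon)(1-2z_i^2)(Rz)_i+\mu\epsilon z_i(1-z_i^2)-(1-\epsilon)^2qz_i.\tag{9}$$

Informally, the middle term drives $z_i$ from size $\sqrt\epsilon$ to $\pm1$ in time about $\ln(1/\epsilon)/(2\mu\epsilon)$. Once $z_i^2>1/2$, the first term changes sign, and the node suppresses the signal instead of amplifying it. The signal needs time $\frac12\ln N$ to emerge. The two times agree to leading order when $\kappa=1$.

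### B. Stability Analysis

Recall that $|u_1^H\hat u|^2\le q=\hat u^HR\hat u$.

*Theorem 5.1 (Delay on Expanders):* Let Assumptions 3 and 5 hold. Fix $T_0>0$ and $1<\kappa_1<\kappa_2$. Suppose $\kappa\in[\kappa_1,\kappa_2]$ and $\|A-J\|\le\ell^{-14-\kappa_2T_0}$. Let the start be complex Gaussian, or let it be real Gaussian with $R$ real. Then w.h.p. the solution of (3) satisfies

$$\sup_{0\le t\le T_0\ln N}\hat u(t)^HR\hat u(t)\le N^{-1+1/\kappa_1+o(1)}.$$

*Proof:* See Appendix C-A. ∎

The normalized adjacency matrices of nonbipartite Ramanujan graphs [16] of sufficiently large polylogarithmic degree satisfy the condition on $A$. Since $T_0$ is arbitrary, no constant larger than one can replace the bound $\kappa_0<1$ in Theorem 4.1. In the real case the failure can be permanent.

*Theorem 5.2 (Permanent Trapping):* Let Assumptions 3 and 5 hold with $A=J$, and let $R$ and the Gaussian start be real. There is $\epsilon_0=\epsilon_0(\bar\mu)>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\kappa\ge\kappa_1$ for a fixed $\kappa_1>1$, then w.h.p. the solution of (3) satisfies $\hat u(t)^HR\hat u(t)\le4\epsilon^7$ for all $t\ge0$, and

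$$\Big\|\sqrt\epsilon\,\hat u(t)-\frac{\operatorname{sign}\hat u(0)}{\sqrt N}\Big\|_2\le2\epsilon^4\qquad\text{for all }t\ge T_1:=\frac{25\ln(1/\epsilon)}{\mu\epsilon}.$$

*Proof:* See Appendix C-B. ∎

In particular, for every fixed $K$ with $\lambda^K\le\epsilon_0$, these mean dynamics fail w.h.p. as the network grows.

## VI. PRINCIPAL EIGENVECTOR ESTIMATION WITH A LEAK

### Algorithm

The echo grows at rate at most $\mu\epsilon$, so a leak can suppress it without additional messages.

---

**Algorithm 1: Leaky Eigenvector Estimation (at node $i$)**

1. Draw $\hat u_i$ from the Gaussian start.
2. For each sample $r_i$:
   - Run $K$ consensus rounds on $Nr_i^*\hat u_i$ and call the result $y_i$.
   - Set $\hat u_i\leftarrow(1-\gamma\eta)\hat u_i+\gamma y_i(r_i-y_i^*\hat u_i)$.

---

### A. Stability Analysis

The next result is nonasymptotic and does not use Assumption 3.

*Theorem 6.1 (Almost Global Attraction):* Let Assumptions 1 and 2 hold, with $0<\eta\le g/2$ and $\epsilon\le10^{-4}(\eta/\mu)^3$. For Lebesgue almost every start in $\mathbb C^N$, the solution of (3) satisfies

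$$\limsup_{t\to\infty}\operatorname{dist}\big(\hat u(t),\sqrt{1-\eta}\,u_1\big)\le C\mu^2\eta^{-4}\epsilon,$$

where $C$ is an absolute constant. If $R$ is real, this also holds for almost every start in $\mathbb R^N$.

*Proof:* See Appendix D. ∎

With $\eta=g/2$, accuracy $\delta$ in the mean dynamics therefore takes $K=O\big(1+\ln(2\mu/(g\delta))/\ln(1/\lambda_*)\big)$ rounds.

## VII. EXAMPLE

Consider one narrowband source in white noise, so that $R$ is proportional to $\mathbf a\mathbf a^H+\mathrm{SNR}^{-1}I$ with $|\mathbf a_i|=1$. As $N\to\infty$, the relative eigengap tends to one and $\mu\to1+1/\mathrm{SNR}$. The critical consensus error is

$$\lambda_*^K=\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\cdot\frac{\ln\ln N}{\ln N}.$$

A fixed factor below this value, Theorem 4.1 gives the centralized acquisition time $(\frac12+o(1))\ln N$ on every network. A fixed factor above it, with $\mathbf a_i=\pm1$ and a real start, Theorem 5.2 shows that the mean dynamics on the lazy complete graph w.h.p. never find the source. These statements are asymptotic, and we make no claim about their numerical accuracy for small arrays.

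## VIII. CONCLUSION

For bounded $\mu$ and a fixed eigengap, the worst-case consensus requirement of the randomly initialized rule is doubly logarithmic in $N$. It is set by a race between the signal and each node's echo of its own input, and a leak removes it from the mean dynamics. The lower bounds and the leaky result are proved for the mean ODE. The guarantee for the unmodified rule covers a time window much longer than the acquisition time, but not all time. Subspaces of higher dimension and randomized gossip remain open.

## APPENDIX A

### A. Proof of Lemma 3.1

Let $w=R^{1/2}x$, so that $\|w\|^2=q$ and $\langle\phi,w\rangle=m$. By (4),

$$\dot w=(R-q-\eta)w+R^{1/2}(\zeta+\psi).\tag{10}$$

Since $|\Gamma-q|\le2\sqrt q\,d+d^2$, Property 1 gives, on $\mathcal B$,

$$\|R^{1/2}\zeta\|\le\mu\epsilon\sqrt L+2\sqrt q\,\mu\epsilon L+\mu^{3/2}\epsilon^2LM\le\mu\epsilon L(2+2\sqrt q).$$

The last term of (10) therefore has norm at most $\Delta$ if $q\le2$, and at most $\Delta\sqrt q$ if $q\ge2$.

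*Item 1).* If $q\ge2$, then $d\sqrt q/dt\le(\Delta-1)\sqrt q$. If $q\le2$ and $b^2\ge1-g+\theta$, then $\dot b\le-\theta b+\Delta\le-\theta^{3/2}+\Delta$. Both bounds are uniformly negative, which proves the claim.

*Item 2).* At a point of $\mathcal A$ with $|m|^2=\theta$,

$$\frac{d|m|}{dt}\ge(g-\eta-2\theta)\sqrt\theta-\Delta>0.$$

So $|m|^2\ge\theta$ persists. The ratio $\rho=b/|m|$ has $\rho(t_0)\le\theta^{-1/2}$ and

$$\dot\rho\le-g\rho+\Delta(1+\rho)\theta^{-1/2}\le-\theta\rho+\Delta\theta^{-1/2}.$$

Hence $b\le\sqrt2\rho\le\sqrt2\big(\theta^{-1/2}\mathrm e^{-\theta(t-t_0)}+\theta^{-3/2}\Delta\big)$. For $\tilde m=\big||m|-\sqrt{1-\eta}\big|$, equation (10) gives

$$\frac{d\tilde m}{dt}\le-|m|\big(|m|+\sqrt{1-\eta}\big)\tilde m+b^2|m|+\Delta\le-2\theta\tilde m+2\rho+\Delta.$$

Integration yields (6).

*Item 3).* Put $G=\|\sqrt\Gamma x_\perp\|$. Since $x_\perp$ is orthogonal to $\phi$,

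$$\frac12\frac{d\|x_\perp\|^2}{dt}=b^2+\Re\langle x_\perp,Bx+\psi\rangle-\eta\|x_\perp\|^2-G^2-\Re\langle x_\perp,(\Gamma-q)m\phi\rangle.$$

By $|\Gamma-q|\le d(\sqrt\Gamma+\sqrt q)$, the last term has modulus at most $\sqrt{2\mu}\,\|d\|(G+\sqrt2\|x_\perp\|)$. The two inner products together are thus at most

$$\Delta\|x_\perp\|+\Delta G\le\Delta\|x_\perp\|+\Delta^2+G^2/2.$$

Finally,

$$G\ge\sqrt q\|x_\perp\|-\|x_\perp\|_\infty\|d\|\ge\sqrt q\|x_\perp\|-(M+\sqrt{2\mu})\sqrt\mu\,\epsilon(\|x_\perp\|+\sqrt2),$$

and $(M+\sqrt{2\mu})\sqrt\mu\,\epsilon\le3\nu$. This proves (7). ∎

### B. Proof of Lemma 3.2

Set

$$k=R^{1/2}h,\quad k_1=\langle\phi,h\rangle,\quad\sigma=\|k\|,\quad c=\sqrt\epsilon\|h\|,\quad G=\sqrt\epsilon\|\sqrt\Gamma h\|.$$

Differentiating $\zeta$ gives

$$D\zeta(x)h=Bh-(\Gamma-q)h-2x\,\Re\,\mathbb E\big[e(x)^*s(h)+s(x)^*e(h)+e(x)^*e(h)\big].$$

Apply $R^{1/2}$ to these five terms. Use $\|R\|=1$ for the first, and Property 1.1 with the Cauchy–Schwarz inequality for the others. Since $\sqrt\mu\|d(x)\|\le\mu\epsilon\sqrt L\le\nu\sqrt\epsilon$, their norms are bounded, in order, by

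$$\begin{aligned}
\mu\epsilon\|h\|&\le\nu c,\\
\sqrt\mu\|d(x)\|\big(\|\sqrt\Gamma h\|+\sqrt q\|h\|\big)&\le\nu(G+\sqrt2c),\\
2\sqrt{\mu L}\,\|d(x)\|\sigma&\le2\nu\sigma,\\
2\sqrt{\mu Lq}\,\|d(h)\|&\le2\sqrt2\nu c,\\
2\sqrt\mu M\|d(x)\|\|d(h)\|&\le2\nu c.
\end{aligned}$$

Therefore

$$\|R^{1/2}D\zeta(x)h\|\le\nu(G+2\sigma+8c).\tag{11}$$

We also have $Df(x)h=(R+B-\eta)h-\Gamma h-2x\Re\mathbb E[y(x)^*y(h)]$ and $|\mathbb E[y_i(x)^*y_i(h)]|\le\sqrt{\Gamma_i}(\sigma+d_i(h))$. Consequently,

$$\epsilon\Re\langle h,Df(x)h\rangle\le\nu(\sigma^2+c^2)-\eta c^2-G^2+2\nu G(\sigma+c).\tag{12}$$

With $w=R^{1/2}x$,

$$R^{1/2}Df(x)h=(R-q-\eta)k-2\Re\langle w,k\rangle w+R^{1/2}D\zeta(x)h.$$

To evaluate $Q(h,Df(x)h)$, take the real inner product of this vector with $k_1\phi-k_\perp$ and subtract the left side of (12). The middle term contributes

$$-2(\Re\,m^*k_1)^2+2(\Re\langle w_\perp,k_\perp\rangle)^2\ge-2\theta|k_1|^2.$$

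Apart from $\eta c^2$, the contributions of (11) and (12) total at least

$$G^2-\nu G(3\sigma+2c)-\nu(3\sigma^2+8\sigma c+c^2)\ge-11\nu(\sigma^2+c^2).$$

Also, $\|h'\|\le\theta c/2$ gives $|Q(h,h')|\le\theta(\sigma^2+c^2)$. The left side of (8) is therefore at least

$$(1-q-\eta-4\theta)|k_1|^2-(1-g-q-\eta+2\theta)\|k_\perp\|^2+(\eta-2\theta)c^2.$$

This exceeds the right side of (8) by $(g-6\theta)\|k_\perp\|^2+(1-q-6\theta)c^2$, which is nonnegative on $\mathcal C$.

For the last assertion, choose the phase of $\phi$ so that $\|\Re\phi\|^2\ge1/2$, and take $v=\Re\phi/\|\Re\phi\|$. Then $|\langle\phi,v\rangle|^2\ge1/2$, so $Q(v)\ge\frac12-\frac{1-g}2-\epsilon\ge g/4$. ∎

## APPENDIX B

### A. Proof of Theorem 4.1 for the ODE

Increase $\epsilon$ to $\kappa_0\ln\ell/(\mu\ell)$. Fix $\kappa'\in(\kappa_0,1)$ and put

$$L=2\ell^{\kappa'},\quad T=\frac{(1+\delta/2)\ell}{2g},\quad T_\infty=\ell^{2-\delta},\quad M^2=4\ell+\mu T_\infty,\quad\chi=\ell^{-2}.$$

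Then $\nu,\Delta\to0$, and (5) holds for large $N$ for every fixed $\theta\le g/16$. A Gaussian start lies w.h.p. in

$$\mathcal I=\{x:\|x\|_\infty^2\le4\ell,\ \|x\|^2\le2,\ q<\theta\},$$

where the last condition follows from $\mathbb Eq=\operatorname{tr}R/N\le\mu/N$.

We prove the conclusion for any family of $\chi$-solutions on $[0,T_\infty]$ that depends continuously on $x(0)\in\mathcal I$ and whose residuals satisfy

$$\|\psi(t)-\psi'(t)\|\le\chi\|x(t)-x'(t)\|.\tag{13}$$

The exact solutions form such a family. By Property 1.4, $d|x_i|^2/dt\le\mu$ while $|x_i|\le\ell$. Hence

$$\|x(t)\|_\infty^2\le4\ell+\mu t.\tag{14}$$

Write $V=\|x\|^2$. Let $\tau$ be the first time at which $|m|^2=\theta$, $V=L/2$ or $t=T$. By Lemma 3.1, the path stays in $\mathcal C$ until $\tau$. Call the start *bad* if $|m(\tau)|^2<\theta$.

*Step 1: A bad path accumulates expansion.* We claim that there is $c_0>0$, independent of all sufficiently small $\theta$, such that for large $N$ every bad start satisfies

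$$\int_0^\tau(1-q)\,dt\ge\big(\tfrac12+c_0\big)\ell.\tag{15}$$

If $\tau=T$, this follows from $1-q\ge g-2\theta$.

Otherwise $V(\tau)=L/2$. Put $a=\sqrt\mu\,\epsilon(4\ell+\mu T)^{1/2}$, so that $a^2=O(\epsilon\ln\ell)$. Property 1 and (14) give $\|\sqrt\Gamma x\|\ge(\sqrt q-a)\sqrt V$. Whenever $V\ge(\ln\ell)^2$, it follows that

$$\begin{aligned}\frac12\frac{d\ln V}{dt}&\le\mu\epsilon+\chi+\frac qV-(\sqrt q-a)_+^2\\&\le(1+o(1))\mu\epsilon-\frac q8\mathbb 1\{q\ge4a^2\}.\end{aligned}$$

Integrate up to $\tau$ from the last earlier time $t'$ at which $V=(\ln\ell)^2$. The left side gives $(\kappa'/2-o(1))\ln\ell$. Therefore

$$\tau-t'\ge\Big(\frac{\kappa'}{2\kappa_0}-o(1)\Big)\ell,\qquad\int_{t'}^\tau q\,dt\le C\epsilon T+4a^2T=o(\ell).$$

Since $q\le1$ on $[0,t']$ and $\kappa'>\kappa_0$, claim (15) follows.

*Step 2: Bad starts are rare.* Take two bad starts that differ by $\alpha v$, with $\alpha\ne0$ real and $v$ as in Lemma 3.2. Let $x$ be the path with the smaller stopping time $\tau$, and let $h$ be the difference of the paths. Until $\tau$, the segment joining them lies in $\mathcal C$. Averaging (8) over this segment and using (13) gives

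$$\tfrac12\,dQ(h)/dt\ge(1-\bar q-4\theta)Q(h),$$

where $\bar q$ is the average of $q$ on the segment.

Thus $Q(h)$ stays positive. This implies $\|R^{1/2}h\|^2\le2|\langle\phi,h\rangle|^2\le8\theta$, and hence $\bar q\le q(x)+6\sqrt\theta$. By (15),

$$4\theta\ge Q(h(\tau))\ge\frac g4\alpha^2\exp\big((1+2c_0)\ell-20\sqrt\theta\,T\big).$$

Fix $\theta$ so small that $20\sqrt\theta\,T\le c_0\ell$. Then $|\alpha|\le N^{-(1+c_0)/2}$.

The coordinate $\Re\langle v,x(0)\rangle$ is independent of the orthogonal coordinates and has density at most $\sqrt N$. By Fubini's theorem, the bad starts have probability at most $N^{-c_0/2}$.

*Step 3: The other starts are captured.* Put $\delta'=\delta/8$. By (6), there is a constant $t_*$ such that $b+||m|-1|\le\delta'$ for $t\ge\tau+t_*$, as long as the path remains in $\mathcal B$.

During $[\tau,\tau+t_*]$ we have $\dot V\le2q+o(1)\le5$, so $V\le L/2+5t_*$. After that, (7) gives, for large $N$,

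$$d\|x_\perp\|^2/dt\le-\tfrac14\|x_\perp\|^2+3\delta'^2.$$

So $V$ never reaches $L$, and by (14) the path remains in $\mathcal B$ until $T_\infty$. After a further time $O(\ln\ell)$ we have $\|x_\perp\|^2\le13\delta'^2$, and thus $\operatorname{dist}(\hat u,u_1)\le5\delta/8$. Finally, $T+O(\ln\ell)\le(1+\delta)\ell/(2g)$ for large $N$. ∎

### B. Proof of Theorem 4.1 for the Recursion

With $P=W^K$, define

$$F_i(x;\Xi)=\sum_jP_{ij}\Xi_{ij}x_j-x_i\sum_{j,k}P_{ij}P_{ik}\Xi_{jk}x_j^*x_k.$$

Recursion (2) reads $x_n=x_{n-1}+\gamma F(x_{n-1};\Xi_n)$ with $\Xi_n=Nr_nr_n^H$, and $f=F(\cdot\,;NR)$. The map $F$ is linear in $\Xi$, and $P$ is a contraction in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Hence, if $\max|\Xi_{jk}|\le1$ and $\|x\|_\infty,\|x'\|_\infty\le\ell$,

$$\|F(x)\|_\infty\le2\ell^3,\quad\|DF(x)\|\le4\ell^2,\quad\|DF(x)-DF(x')\|\le6\ell\|x-x'\|_\infty.\tag{16}$$

The last two bounds hold in the operator norm induced by either vector norm.

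Divide the samples into blocks of length $\lceil\gamma^{-1/2}\rceil$. Only polylogarithmically many samples are involved. By Bernstein's inequality for subexponential variables [17] and a union bound, the following event has high probability: every entry of every $\Xi_n$ is $O(\ell)$, and every block average is entrywise within $O(\ell\gamma^{1/4})$ of $NR$. This event does not involve the start. Condition on samples for which it holds.

Interpolate the iterates linearly between block endpoints. By (16), within one block an iterate moves by $O(\sqrt\gamma\,\ell^4)$ in $\|\cdot\|_\infty$. The difference of two sequences of iterates changes by a relative amount $O(\sqrt\gamma\,\ell^3)$ in $\|\cdot\|$.

The slope of the interpolant is the block average of $F(x_{n-1};\Xi_n)$. Replace each $x_{n-1}$ by $x(t)$, and then replace the average of the $\Xi_n$ by $NR$. By (16),

$$\|\psi\|_\infty\le C(\gamma^{1/2}\ell^7+\gamma^{1/4}\ell^4),\qquad\|\psi-\psi'\|\le C(\gamma^{1/2}\ell^6+\gamma^{1/4}\ell^3)\|x-x'\|.$$

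Both coefficients are below $\chi$ for large $N$, because $p\ge25$. Since $M=o(\ell)$, induction over the blocks with (14) keeps the iterates in the region where (16) applies. The interpolants thus form a family of $\chi$-solutions satisfying (13). Part A applies, and each iterate is within $o(1)$ of its interpolant. ∎

## APPENDIX C

We use two standard facts [17]. If $F$ is a $C_F$-Lipschitz real function of a standard Gaussian vector, then $\operatorname{Var}F\le C_F^2$ and $\mathbb P(F\ge\mathbb EF+t)\le\exp(-t^2/(2C_F^2))$.

Let $\omega_i=x_i(0)/|x_i(0)|$ and $z=\sqrt\epsilon\,x$. Let $z^\circ$ solve the decoupled equation $\dot z^\circ=\mu\epsilon z^\circ(1-|z^\circ|^2)$ with $z^\circ(0)=z(0)$. Explicitly,

$$z_i^\circ(t)=\omega_i\big[1+(|z_i(0)|^{-2}-1)\mathrm e^{-2\mu\epsilon t}\big]^{-1/2}.\tag{17}$$

The decoupled field has one-sided Lipschitz constant $\mu\epsilon$, because $|z|^2z$ is the gradient of a convex function.

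### A. Proof of Theorem 5.1

Put $T=T_0\ell$, $\beta=13+\kappa_2T_0$, $M^2=(4+\bar\mu T_0)\ell$ and $\Lambda=\epsilon^2\ell$. Since $K=O(\ln\ell)$,

$$X=\epsilon(I-J)+Z,\qquad\|Z\|\le K\|A-J\|\le\ell^{-\beta},$$

and $Z$ is a difference of two stochastic matrices. Property 1 holds with $2\epsilon$ in place of $\epsilon$. We work on the event $\|x(0)\|_\infty^2\le4\ell$, so that $\|x\|_\infty\le M$ on $[0,T]$.

*Step 1: A flow without the exact inner product.* Let $f_0(x)=Bx-d(x)^2x$, and let $\tilde x$ solve $\dot{\tilde x}=f_0(\tilde x)$ with $\tilde x(0)=x(0)$. The proof of Property 1.4 also gives $\|\tilde x\|_\infty\le M$.

On the ball $\|x\|_\infty\le M$ we have $d\le2\sqrt\mu\,\epsilon M+d'$, where $d'=(\mathbb E|Z(\xi^*x)|^2)^{1/2}$ satisfies $\|d'\|\le CM\ell^{-\beta}$ and $\|d'\|_\infty\le CM$. Hence $\|d^2\|\le C\Lambda$. From $Df_0(x)h=Bh-d^2h-2x\Re\mathbb E[e(x)^*e(h)]$ we obtain

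$$\begin{aligned}\Re\langle h,Df_0(x)h\rangle&\le\|B\|\|h\|^2+M^2\|d(h)\|^2\le C\Lambda\|h\|^2,\\ \|Df_0(x)h\|_1&\le(\|B\|+\|d^2\|)\|h\|+2M\|d(x)\|\|d(h)\|\le C\Lambda\|h\|.\end{aligned}\tag{18}$$

The first line follows by completing the square with the term $-\|d(x)h\|^2$.

Clip each entry of $x(0)$ radially at $2\sqrt\ell$, which changes nothing on our event. Then $\tilde x(t)$ is an odd function of $x(0)$ with Lipschitz constant $\mathrm e^{C\Lambda T}=N^{o(1)}$. Its coordinate along any eigenvector of $R$, normalized in $\|\cdot\|$, has mean zero and variance at most $N^{-1+o(1)}$. Since $\operatorname{tr}R=\mu$, we get $\mathbb E\|R^{1/2}\tilde x(t)\|^2\le N^{-1+o(1)}$.

Apply Gaussian concentration on a time grid of spacing $1/N$, and use $\|\dot{\tilde x}\|\le CM^3$ between grid points. This gives, w.h.p.,

$$\iota:=\sup_{t\le T}\|R^{1/2}\tilde x(t)\|\le N^{-1/2+o(1)}.$$

The remaining estimates are made up to time $T$ or the first time at which $\sqrt q=\ell^{-\beta}$, whichever is earlier.

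*Step 2: The echo saturates.* Write $y=\epsilon\xi^*x+y'$, where $y'=(1-\epsilon)s\mathbf 1+Z(\xi^*x)$. Then $(\mathbb E\|y'\|^2)^{1/2}\le CM\ell^{-\beta}$, so

$$\|f(x)-\mu\epsilon x(1-\epsilon|x|^2)\|\le CM^3\ell^{-\beta}.$$

Since $\mathrm e^{\mu\epsilon T}\le\ell^{\kappa_2T_0}$, Gronwall's inequality yields

$$\|z-z^\circ\|\le C\ell^{5/2+\kappa_2T_0-\beta}\le\ell^{-10}.\tag{19}$$

Let

$$t_1=\frac{\ln(1/\epsilon)+\sqrt{\ln\ell}}{2\mu\epsilon}\le\frac{(1+o(1))\ell}{2\kappa_1}.$$

By (17) and bounded convergence, $\sup_{t\ge t_1}\|z^\circ-\omega\|\to0$ in probability. So w.h.p. $\|z-\omega\|=o(1)$ uniformly after $t_1$.

*Step 3: Saturation stops the amplification.* Since $\mathbb E[s^*\xi_i^*]=(Rx)_i^*$,

$$f(x)-f_0(x)=Rx-qx-2x\Re\mathbb E[s^*e]=\mathcal T(Rx)+\mathrm{rem},$$

where $\mathcal Tv=v-2z\Re(z^*v)$. The remainder has norm at most $C(Mq+M^2\ell^{-\beta}\sqrt q)=o(\sqrt q)$, and $\|\mathcal T\|\le1+2\epsilon M^2\le C\ln\ell$.

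Let $\rho(t)$ be the supremum of $\Re\langle v,\mathcal Tv\rangle$ over $v=R^{1/2}k$ with $\|k\|\le1$, taking $k$ real in the real case. We have

$$\Re\langle v,\mathcal Tv\rangle=\frac1N\sum_i\big(|v_i|^2-2(\Re\,z_i^*v_i)^2\big),$$

so $0\le\rho\le1$. After $t_1$, the bound $\|v\|_\infty\le\sqrt\mu$ shows that this sum equals $-\frac1N\Re\sum_i(\omega_i^*v_i)^2+o(1)$.

In the real case the main term is nonpositive. In the complex case, write $v_i=\langle a_i,k\rangle$ with $\|a_i\|^2=\mu$. Uniformly in $k$, the main term is bounded by the norm of the tensor $\frac1N\sum_i\omega_i^2a_i\otimes a_i$. The $\omega_i^2$ are independent with mean zero, so this norm has mean square $\mu^2/N$. In both cases, w.h.p. $\rho=o(1)$ uniformly after $t_1$.

*Step 4: Comparison.* Put $h=x-\tilde x$ and $k=R^{1/2}h$, so that $\sqrt q\le\|k\|+\iota$. By (18), Property 1.1 and Step 3,

$$\begin{aligned}d\|h\|/dt&\le C\Lambda\|h\|+C(\ln\ell)(\|k\|+\iota),\\ d\|k\|/dt&\le(\rho+o(1))\|k\|+C\Lambda\|h\|+C\iota\ln\ell.\end{aligned}$$

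Both $\Lambda/\sqrt\epsilon$ and $\sqrt\epsilon\ln\ell$ tend to zero. Thus $\Phi=\|k\|+\sqrt\epsilon\|h\|$ satisfies $\dot\Phi\le(\rho+o(1))\Phi+C\iota\ln\ell$, with $\Phi(0)=0$. Since $\int\rho\,dt\le t_1+o(\ell)$,

$$\sqrt q\le N^{o(1)}\iota\,\mathrm e^{t_1}\le N^{-(1-1/\kappa_1)/2+o(1)}.$$

This is smaller than $\ell^{-\beta}$, so all the estimates, including (19), hold up to $T$. ∎

### B. Proof of Theorem 5.2

Put $S=\|R^{1/2}z\|$. Then $q=S^2/\epsilon$ and $\|Rz\|_\infty\le\sqrt\mu S$. For small $\epsilon_0$, equation (9) shows that

$$S\le2\epsilon^4\text{ and }|z_i|\ge2\quad\Longrightarrow\quad d|z_i|/dt<0.\tag{20}$$

For large $N$ we have $\epsilon\ge1/\ell$, and hence $T_1\le25\ell/\kappa$.

*Step 1: Entering the trap.* We first show that w.h.p.

$$S\le\epsilon^4\quad\text{and}\quad\|z-z^\circ\|\le\epsilon^{10}\qquad\text{on }[0,T_1].\tag{21}$$

Let $\kappa_2>\kappa_1$ be a constant to be chosen. If $\kappa\le\kappa_2$, claim (21) follows from Theorem 5.1 and (19) with $T_0=25$.

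Suppose $\kappa>\kappa_2$. A vector $v$ with i.i.d. symmetric entries has $\mathbb E\|R^{1/2}v\|^2=\mu\,\mathbb Ev_1^2/N$. Apply this to $z^\circ(0)$ and $\dot z^\circ(t)$, and integrate in time. Markov's inequality gives, w.h.p.,

$$\iota:=\sup_{t\le T_1}\|R^{1/2}z^\circ\|\le N^{-1/2+o(1)}.$$

While $S\le\epsilon^4$, implication (20) gives $|z_i|\le2+|x_i(0)|$, so w.h.p. $\|z^2\|\le C$. The first and last terms of (9) then have norm at most $CS\le C(\|z-z^\circ\|+\iota)$. By Gronwall's inequality,

$$S\le\|z-z^\circ\|+\iota\le\iota\,\mathrm e^{C_1T_1},$$

where $C_1$ depends only on $\bar\mu$. With $\kappa_2\ge200C_1$, the right side is at most $N^{-1/4}$. This proves (21).

Next, $\mathrm e^{-2\mu\epsilon T_1}=\epsilon^{50}$. By (17), $|z_i^\circ(T_1)-\omega_i|\le\epsilon^{10}$ whenever $|z_i(0)|\ge\epsilon^{20}$. The other nodes have $|z_i^\circ(T_1)-\omega_i|\le1$, and by Chebyshev's inequality their fraction is w.h.p. at most $\epsilon^{19}$. Also $\mathbb E\|R^{1/2}\omega\|^2=\mu/N$. With $h=z-\omega$, we conclude that w.h.p.

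$$\|h(T_1)\|\le\epsilon^8,\qquad\|R^{1/2}\omega\|\le\epsilon^6.$$

*Step 2: The trap is invariant.* Call node $i$ regular if $|h_i(T_1)|\le\epsilon^2/2$. Split $h=h'+h''$, with $h'$ supported on the regular nodes and $h''$ on the others. The inequalities

$$\|h'\|<\epsilon^4,\qquad\|h'\|_\infty<\epsilon^2,\qquad S<2\epsilon^4\tag{22}$$

hold at $T_1$. Suppose that one of them becomes an equality at a first later time.

Up to that time, (20) gives, at every node that is not regular,

$$|h_i(t)|\le3+|h_i(T_1)|\le7\epsilon^{-2}|h_i(T_1)|.$$

Hence $\|h''\|\le7\epsilon^6$ and $S\le\epsilon^4+8\epsilon^6<2\epsilon^4$. So the third inequality does not fail.

At a regular node, (9) becomes

$$\dot h_i=-(1-\epsilon)(Rz)_i-\mu\epsilon c_ih_i+O(\epsilon^6),\qquad c_i=z_i(z_i+\omega_i)\ge1.$$

Thus $d|h_i|/dt\le-\epsilon|h_i|+C\epsilon^4$, which is negative at $|h_i|=\epsilon^2$. So the second inequality does not fail.

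Finally, $R$ is positive semidefinite, so

$$-\langle h',Rz\rangle\le-\langle h',R(\omega+h'')\rangle\le8\epsilon^6\|h'\|.$$

This gives $d\|h'\|/dt\le-\epsilon\|h'\|+C\epsilon^6$, which is negative at $\|h'\|=\epsilon^4$. So the first inequality does not fail either.

The constants depend only on $\bar\mu$, so (22) holds for all $t\ge T_1$ when $\epsilon_0$ is small. It gives $q=S^2/\epsilon\le4\epsilon^7$ and $\|z-\omega\|\le2\epsilon^4$. The bound on $q$ before $T_1$ follows from (21). ∎

## APPENDIX D

*Proof of Theorem 6.1:* Assumption 2 remains true with $g=2\eta$. Take $\theta=\eta/8$, $L=M^2=\mu/\eta$ and $\chi=0$. Then $\nu=(\mu^3\epsilon/\eta)^{1/2}\le\eta/100$, so (5) holds, and $\Delta=5\mu^2\epsilon/\eta$.

By Property 1.4, every solution eventually stays in $\mathcal B$. By Lemma 3.1, it eventually stays in $\mathcal A$.

Let $\mathcal Z$ be the closed set of points whose whole forward orbit lies in $\mathcal C$. For the difference $h$ of two such orbits, average (8) over the segment joining them. On $\mathcal C$ the rate satisfies $1-q-\eta-4\theta\ge\eta/4$, so $Q(h(0))>0$ would force $Q(h(t))\to\infty$. This is impossible because $\mathcal C$ is bounded.

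Therefore $\mathcal Z$ meets each real line parallel to $v$ in at most one point, and it has measure zero by Fubini's theorem. The flow maps are local diffeomorphisms, so the starts that reach $\mathcal Z$ at some integer time also form a null set. When $R$ is real, the same argument applies inside $\mathbb R^N$.

Every other solution has $|m|^2>\theta$ at some time after it has settled in $\mathcal A$. By (6),

$$\limsup_{t\to\infty}\Big(b+\big||m|-\sqrt{1-\eta}\big|\Big)\le C\eta^{-5/2}\Delta.$$

Dropping the last term of (7) then gives $\limsup\|x_\perp\|\le C\eta^{-3}\Delta$. Substituting the value of $\Delta$ completes the proof. ∎
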